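# Continuous lunches are universally free, plus the optimal size of the lunch

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the continuous free-lunch theorem of Auger and Teytaud. Their theorem says that, for a measurable random fitness with a constant proper median, some two algorithms produce differently distributed values. It does not say that either of them optimizes better.

We prove that a single algorithm, which knows neither the fitness nor the budget, is strictly better than random search on every measurable function, for every non-trivial target and every budget of at least two evaluations. Noise is allowed. Without noise, its probability of missing the target decays faster than any exponential. With noise, its error exponent is, on each problem, the best possible for an algorithm that is never worse than random search. In dimension $d$, on target sets of measure at least $p$ and bounded $s$-perimeter, the minimax probability of a miss after $m$ evaluations is $\exp(-\frac{sp}{d-s}m\log m+O(m))$. The same algorithm attains it.

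We also characterize, for each continuous performance measure, the random fitnesses on which all algorithms with a diffuse first iterate tie. For the best-value criterion, with or without noise, these results answer the questions left open by Alabert, Berti, Caballero and Ferrante.

**Key words:** No-Free-Lunch, Random Search, Random Fields, Stratified Sampling, Noisy Optimization, Minimax Optimality.

## 1 Introduction

On a finite domain, the No-Free-Lunch (NFL) theorem [19] makes all non-repeating algorithms equivalent on average over all functions, and over any set of functions closed under permutation [17]. An algorithm that beats non-repeating random search on one function must therefore lose on another.

Auger and Teytaud [3] showed that NFL fails on $[0,1]$ for measurable random fitnesses with a constant proper median. Measurability matters: forms of NFL survive on arbitrary domains in other formalisms [16, 13, 18]. Alabert et al. [1] reported a gap in the argument of [3], gave another proof, and replaced the median by an assumption of finite second moments. They left three points open: the removal of this assumption, the case of noisy functions, and the case where performance is measured only by the best value found. In both papers the conclusion is that two algorithms, chosen after the random fitness, can be told apart.

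A separate literature compares sampling schemes. For a budget fixed in advance, stratified sampling is never worse than random search [8, 9]. However, the two tie on every function whose values have the same distribution in all strata, so this does not give a free lunch for every random fitness. Randomly shifted low-discrepancy sequences can be worse than random search [5]. For integration, scrambled nets have variance $o(1/m)$ on every square-integrable function [15]. One of our results is a counterpart of this fact for optimization.

Section 2 recalls the known theorems and gives the definitions. Section 3 characterizes NFL for a single performance measure. Section 4 contains the main result: one algorithm wins strictly on all non-trivial problems at once, with no compensating loss. Section 5 shows that the size of this lunch is optimal and gives two applications.

## 2 Preliminaries on continuous lunches

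We first state the results to be improved, and then fix the framework.

### 2.1 Known lunches

As in [3], $Y(f,m,a)=(y_1,\dots,y_m)$ denotes the vector of values seen by algorithm $a$ at its first $m$ iterates $x_1,\dots,x_m$. A *random fitness* on $\mathcal X$ is a jointly measurable map $f:\Omega\times\mathcal X\to\mathbb R$. We assume nothing about medians or moments. A *proper median* of a function is a level that it strictly exceeds on a set of measure $1/2$ and stays strictly below on a set of measure $1/2$.

**Theorem 2.1** ([3, Theorem 4.1], [1, Theorem 3.9]). *Let $f$ be a random fitness on $[0,1]$ such that, for every $m$, the law of $Y(f,m,a)$ does not depend on $a$. Then no constant is a proper median of all the realizations of $f$. If every $f(x)$ is square-integrable, there is a random variable $f_*$ such that, for every $x$, $f(x)=f_*$ almost surely.*

We do not use this theorem. Both of its statements follow from our results.

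### 2.2 Generalization

The domain is $\mathcal X=[0,1)^d$, with its Borel sets and Lebesgue measure $\mu$. An *algorithm* computes $x_i$ measurably from $y_1,\dots,y_{i-1}$ and a random seed independent of the fitness. For almost every seed it never repeats a point. Conditioning on the seed shows that a tie among all deterministic algorithms extends to the randomized ones. *Random search*, denoted by $a_0$, uses independent uniform iterates.

**Noise and targets.** A *noisy fitness* is a Markov kernel $K$ from $\mathcal X$ to $\mathbb R$: an evaluation at $x$ returns a fresh draw from $K(x,\cdot)$. A measurable function $g$ is the *noiseless* case $K(x,\cdot)=\delta_{g(x)}$. A *random noisy fitness* is a kernel from $\Omega\times\mathcal X$ to $\mathbb R$. It is *flat* if, for almost every $\omega$, the law $K_\omega(x,\cdot)$ is the same for almost every $x$. A random fitness with a proper median is not flat.

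Given $K$ and a target $t\in\mathbb R$, let $T=\inf\{i:y_i\le t\}$, and define the *miss function* and its mean by
$$h(x)=K(x,(t,\infty)),\qquad q=\int h\,d\mu .$$
The target is *non-trivial* if $h$ is not almost everywhere constant. Without noise, this means $0<\mu(g\le t)<1$. If the iterates do not depend on the observed values, then
$$\mathbb P(T>m)=\mathbb E\prod_{i=1}^m h(x_i). \tag{1}$$
For random search this probability is $q^m$.

**Cells.** Let $\mathcal D_0=\{\mathcal X\}$. The partition $\mathcal D_{\ell+1}$ is obtained by halving each cell of $\mathcal D_\ell$ along coordinate $1+(\ell\bmod d)$. Thus $\mathcal D_\ell$ consists of $2^\ell$ half-open boxes $I$, with $\operatorname{diam}I\le2\sqrt d\,\mu(I)^{1/d}$.

Let $h_I$ be the mean of $h$ on $I$, and let $h_\ell$ be the function equal to $h_I$ on each $I\in\mathcal D_\ell$. By martingale convergence, $h_\ell\to h$ almost everywhere. Hence
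$$\Delta(h)=\sum_{\ell\ge1}\frac{2^{-\ell}}{2^\ell-1}\int(h_\ell-q)^2\,d\mu \tag{2}$$
is positive exactly when the target is non-trivial.

## 3 (No)-Free-Lunch for one performance measure

Theorem 2.1 assumes a tie for all performance measures and all budgets. Here we fix one budget $m$ and one measure $c:\mathbb R^m\to\mathbb R$.

We call $c$ *regular* if $c(y_1,\dots,y_m)=c_0(\varphi(y_1),\dots,\varphi(y_m))$, with $\varphi:\mathbb R\to\mathbb R^k$ Borel and $c_0$ continuous. This covers all continuous measures, and also all functions of the indicators $\mathbf 1_{y_i\le t}$, such as $\min(T,m+1)$. Write $\gamma(y)=c(y,\dots,y)$. An algorithm has a *diffuse start* if $x_1$ has a density.

**Theorem 3.1** (NFL holds only if the first evaluation decides). *Let $f$ be a random fitness and let $c$ be regular. The law of $c(Y(f,m,a))$ is the same for all algorithms with a diffuse start if and only if both of the following hold:*

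*(i) the law of $\gamma(f(x))$ is the same for almost every $x$;*

*(ii) $c(Y(f,m,a))=\gamma(y_1)$ almost surely, for every $a$ with a diffuse start.*

As in [1], measurability enters through the continuity of translations. We combine it with an adaptive switch between two algorithms.

*Proof.* The conditions are sufficient because $x_1$ has a density and is independent of $f$. Conversely, let $\Lambda$ be the common law. Fix $a$ with a diffuse start, and set $C=c(Y(f,m,a))$ and $G=\gamma(f(x_1))$.

**Step 1: imitating repetition.** Let $e$ be the first basis vector and $0<\varepsilon<1/m$. Let $b_\varepsilon$ start at the same point $x_1$ as $a$, and then query $x_1+j\varepsilon e$ modulo 1 for $j=1,\dots,m-1$.

The translates of a measurable function on the torus converge to it in measure as the shift tends to 0. Apply this to $\varphi(f(\omega,\cdot))$, use the density of $x_1$, and integrate over $\omega$ by dominated convergence. We obtain $\varphi(f(x_1+j\varepsilon e))\to\varphi(f(x_1))$ in probability. So the performance $C_\varepsilon$ of $b_\varepsilon$ tends to $G$ in probability, and $G$ has law $\Lambda$.

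The density of $x_1$ is arbitrary. Hence, for each rational $t$, $\mathbb P(\gamma(f(x))\le t)=\Lambda((-\infty,t])$ for almost every $x$. This gives (i).

**Step 2: switching.** Fix $t$. The value $G$ is known after one evaluation, so an algorithm may continue as $b_\varepsilon$ if $G\le t$, and as $a$ otherwise. Its performance has law $\Lambda$ and tends in probability to
$$H=G\,\mathbf 1_{G\le t}+C\,\mathbf 1_{G>t}.$$
Thus $H$ and $G$ have the same law. Since $\mathbb P(H\le t)=\mathbb P(G\le t)+\mathbb P(C\le t<G)$, the last term is zero. Taking all rational $t$ gives $C\ge G$ almost surely. As $C$ and $G$ have the same law, they are almost surely equal. □

**Corollary 3.2** (NFL for the best value). *Let $f$ be a random fitness.*

*(a) If all algorithms tie in law for the minimum at one budget $m\ge2$, then $f$ is flat. The same holds for any other order statistic and for the mean.*

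*(b) All algorithms tie in law for the minimum at all budgets if and only if there is a random variable $f_*$ on $\Omega$ with $\min Y(f,m,a)=f_*$ almost surely, for every $m$ and $a$. In particular, for every $x$, we then have $f(x)=f_*$ almost surely.*

*Proof.* (a) These measures are symmetric and have $\gamma(y)=y$. For random search, (ii) and exchangeability give $y_1=c(Y)=y_2$ almost surely. By Fubini's theorem, $f$ is flat.

(b) Sufficiency is clear. For necessity, let $f_*$ be the almost everywhere constant value of $f$ given by (a). It is the result of random search at every budget. Let $M=\min Y(f,m,a)$. Appending one uniform point to $a$ gives the result $\min(M,f_*)$, which must have the law of $f_*$. Hence $M\ge f_*$ almost surely. Since $M$ also has the law of $f_*$, equality holds. □

Part (b) gives the conclusion of [1] without moments and from the minimum alone.

**Example 1.** Regularity cannot be dropped from Theorem 3.1. Take $d=1$ and $f(x)=\theta+\sigma x/3 \bmod 1$, with $\theta$ uniform and $\sigma$ an independent fair sign. Let $c(y_1,y_2)$ be the indicator of $(y_2-y_1)\bmod1\in(0,\frac12)$, that is, of $\sigma(x_2-x_1)>0$. The seed and $y_1$ are jointly independent of $\sigma$, and therefore so is $x_2-x_1$. The performance of every algorithm is a fair coin, although $\gamma=0$.

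## 4 Universal free-lunch

We now exhibit an algorithm that always wins. It is built from three independent ingredients.

- **A stratified sequence $(Z_n)_{n\ge1}$.** Every cell selects one of its two halves by an independent fair coin. Points enter $\mathcal X$ one after another. Each cell passes its first, third, fifth, … arrivals to the selected half, and its other arrivals to the other half. The nested cells visited by the $n$-th point shrink to $Z_n$.
- **A repulsive pair $(U,U')$.** Draw a level $\ell\ge1$ with probability $2^{-\ell}$. Draw two cells of $\mathcal D_\ell$ uniformly without replacement, and independently a uniform point in each.
- **A time $J\ge1$,** with $\mathbb P(J=j)=2^{-j}$.

The algorithm $a^*$ queries
$$Z_1,\dots,Z_{J-1},\ U,\ U',\ Z_J,\ Z_{J+1},\dots$$

The sequence $(Z_n)$ is Owen's scrambled van der Corput sequence [14], carried to the cube by recursive splitting as in [4, 10]. It would not suffice alone: at budget $m\le2^\ell$ it ties with random search whenever $h_\ell$ is constant. The pair detects variation at every scale.

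The rank of arrival of a point in a cell depends only on the coins of larger cells. Each point therefore follows a uniformly random branch, and each $Z_n$ is uniform. So are $U$ and $U'$, and hence all iterates of $a^*$. The points $Z_1,\dots,Z_{2^\ell}$ occupy distinct cells of $\mathcal D_\ell$, and the pair is independent of them, so $a^*$ is non-repeating.

**Theorem 4.1** (Universal free-lunch). *Consider any fitness, noisy or not, and any non-trivial target. Let $F_m=\mathbb P(T>m)$ for the algorithm $a^*$.*

*(i) $F_1=q$, and $F_{m+1}<qF_m$ for every $m\ge1$ such that $F_m>0$.*

*(ii) For every $m\ge2$,*
$$F_m\le q^m-\tfrac12\Delta(h)\,q^{m-2}<q^m .$$

*(iii) We have*
$$\lim_{m\to\infty}\frac1m\log F_m=\int\log h\,d\mu<\log q .$$
*In the noiseless case this limit is $-\infty$.*

**Interpretation:** Given that the target has not yet been reached, every evaluation after the first is strictly more likely to reach it than a fresh uniform point. Without noise, confidence $1-\delta$ costs $o(\log(1/\delta))$ evaluations, against order $\log(1/\delta)$ for random search. The speed-up is therefore unbounded on each non-trivial problem.

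We deduce the theorem from Lemmas 4.3 and 4.4, which close the section. Set
$$V_m=\mathbb E\prod_{i=1}^mh(Z_i),\qquad V_0=1,\qquad P_\ell=\prod_{I\in\mathcal D_\ell}h_I .$$
Let $B(m)$ be the set of integers such that $m=\sum_{\ell\in B(m)}2^\ell$.

*Proof of Theorem 4.1.* The target is non-trivial, so $0<q<1$ and $\Delta=\Delta(h)>0$.

**Step 1: conditioning on $J$.** By Eq. 1 and Lemma 4.3, the probability of a miss given $J=j$ is
$$F_m^{(j)}=\begin{cases}V_m& m<j,\\ qV_{m-1}& m=j,\\ (q^2-\Delta)V_{m-2}& m>j.\end{cases}$$
Lemma 4.4 gives $F^{(j)}_{m+1}\le qF^{(j)}_m$ in every case. For $j=m$, the difference between the two sides is $\Delta V_{m-1}$. Averaging over $j$, we get for $m\ge1$
$$F_{m+1}\le qF_m-2^{-m}\Delta V_{m-1}. \tag{3}$$
The first $m+1$ iterates always include $Z_1,\dots,Z_{m-1}$, so also
$$F_{m+1}\le V_{m-1}. \tag{4}$$

**Step 2: strictness.** The first iterate is uniform, so $F_1=q$. Suppose $F_m>0$. If $V_{m-1}>0$, Eq. 3 gives $F_{m+1}<qF_m$. Otherwise Eq. 4 gives $F_{m+1}=0<qF_m$. This proves (i). Eq. 3 also gives $F_2\le q^2-\Delta/2$ and $F_m\le q^{m-2}F_2$, which proves (ii).

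**Step 3: the exponent.** Let $\lambda=\int\log h\,d\mu\in[-\infty,0)$. Strict concavity gives $\lambda<\log q$. Since all iterates are uniform, Jensen's inequality in Eq. 1 gives $F_m\ge e^{m\lambda}$.

For the upper bound, note that $2^{-\ell}\log P_\ell=\int\log h_\ell\,d\mu$. Fatou's lemma applied to $-\log h_\ell\ge0$ gives $\limsup_\ell2^{-\ell}\log P_\ell\le\lambda$. Fix $\lambda'\in(\lambda,0)$, and choose $k$ with $\log P_\ell\le2^\ell\lambda'$ for all $\ell\ge k$. By Lemma 4.4 and $P_\ell\le1$,
$$\log V_m\le\lambda'\sum_{\ell\in B(m),\,\ell\ge k}2^\ell\le\lambda'(m-2^k).$$
Eq. 4 now yields $\limsup_m m^{-1}\log F_m\le\lambda'$. Let $\lambda'\downarrow\lambda$. Without noise, $h$ vanishes on a set of positive measure, so $\lambda=-\infty$. □

**Corollary 4.2** (One winner for all priors). *For every random fitness $f$ that is not flat, noisy or not, and every $m\ge2$,*
$$\mathbb P(\min Y(f,m,a^*)\le t)\ge\mathbb P(\min Y(f,m,a_0)\le t)\quad\text{for all }t.$$
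*The inequality is strict for some $t$ that does not depend on $m$.*

*Proof.* Condition on $\omega$. The two algorithms tie on trivial targets, and Theorem 4.1(ii) applies to the others. A law on $\mathbb R$ is determined by its tails at rational points. Since $f$ is not flat, some rational $t$ is therefore non-trivial with positive probability. Integrate over $\omega$. □

With $d=1$, this contains Theorem 4.1 of [3]. By the isomorphism theorem for measure spaces, Theorem 4.1 and Corollary 4.2 also hold on every atomless standard Borel probability space. An example is $\mathbb R^d$ with Gaussian random search.

**Lemma 4.3.** *$\mathbb E[h(U)h(U')]=q^2-\Delta(h)$.*

*Proof.* Given the level $\ell$, with $n=2^\ell$, the expectation is
$$\frac{\left(\sum_Ih_I\right)^2-\sum_Ih_I^2}{n(n-1)}=q^2-\frac1{n-1}\int(h_\ell-q)^2\,d\mu .$$
Average over $\ell$ and compare with Eq. 2. □

**Lemma 4.4.** *For every $m\ge0$, we have $V_{m+1}\le qV_m$ and $V_m\le\prod_{\ell\in B(m)}P_\ell$.*

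*Proof.* For a cell $I$, let $V_m(I)$ be the expected product of $h$ over the first $m$ points that enter $I$. These points depend only on the coins of $I$ and its subcells, and each is uniform in $I$.

**Step 1: a recursion.** Let $I_0,I_1$ be the halves of $I$, and put $v_k=V_k(I_0)$ and $w_k=V_k(I_1)$. The sequences in the two halves and the coin of $I$ are independent. Among $2k$ arrivals, each half receives $k$. The next arrival goes to the half selected by the coin. Hence
$$V_{2k}(I)=v_kw_k,\qquad V_{2k+1}(I)=\tfrac12(v_{k+1}w_k+v_kw_{k+1}). \tag{5}$$

**Step 2: the first inequality.** We prove $V_{m+1}(I)\le h_IV_m(I)$ for all cells, by induction on $m$. For $m=0$ it is an equality. Let $m\ge1$ and $k=\lfloor m/2\rfloor<m$. By induction, $v_{k+1}\le h_{I_0}v_k$ and $w_{k+1}\le h_{I_1}w_k$.

If $m=2k$, the claim follows from Eq. 5 and $h_I=(h_{I_0}+h_{I_1})/2$. If $m=2k+1$, two uses of the arithmetic-geometric mean inequality give
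$$V_{2k+2}(I)=v_{k+1}w_{k+1}\le\sqrt{h_{I_0}h_{I_1}}\,\sqrt{(v_{k+1}w_k)(v_kw_{k+1})}\le h_I\,V_{2k+1}(I).$$

**Step 3: the second inequality.** Let $P_\ell(I)$ be the product of the means of $h$ over the cells $\ell$ levels below $I$. Then $P_0(I)=h_I$ and $P_{\ell+1}(I)=P_\ell(I_0)P_\ell(I_1)$. Steps 1 and 2 give $V_{2k+\epsilon}(I)\le h_I^\epsilon v_kw_k$ for $\epsilon\in\{0,1\}$. Induction on $m$ now gives $V_m(I)\le\prod_{\ell\in B(m)}P_\ell(I)$ for all cells. Take $I=\mathcal X$. □

## 5 The optimal size of the lunch

The algorithm $a^*$ never looks at the values it observes, so one might expect an adaptive algorithm to obtain a larger lunch. We show that this is not so, first problem by problem and then in the minimax sense. All lower bounds below allow adaptivity.

### 5.1 Optimality on each problem

An algorithm is *safe at budget $m$* if $\mathbb P(T>m)\le q^m$ for every noisy fitness and every target. The algorithm $a^*$ is safe at all budgets.

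**Theorem 5.1** (Optimal exponent). *If $a$ is safe at budget $m$, then for every noisy fitness and every target,*
$$\mathbb P(T>m)\ge\exp\Big(m\int\log h\,d\mu\Big).$$
*Hence no algorithm that is safe at all budgets has a better exponent than $a^*$, even on a single problem.*

*Proof.* **Step 1: conditioning on misses.** Let $K'(x,\cdot)$ be $K(x,\cdot)$ conditioned on $(t,\infty)$ if $h(x)>0$, and $\delta_{t+1}$ otherwise. Let $\mathbb E'$ refer to the run of $a$ on $K'$. Suppose that the restriction of a noisy fitness to $(t,\infty)$ is $u(x)K'(x,\cdot)$. On this fitness,
$$\mathbb P(T>m)=\mathbb E'\prod_{i=1}^mu(x_i), \tag{6}$$
because, for each seed, both sides are the same iterated integral over $(y_1,\dots,y_m)\in(t,\infty)^m$.

**Step 2: safety forces uniform coverage.** Define $\nu(A)=\mathbb E'\sum_{i\le m}\mathbf 1_A(x_i)$. For a Borel set $A$ and $0<\varepsilon<1$, take $u=1-\varepsilon\mathbf 1_A$ and the fitness $uK'+(1-u)\delta_t$. Safety and Eq. 6 give
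$$1-(1-\varepsilon\mu(A))^m\le1-\mathbb E'\prod_{i=1}^m(1-\varepsilon\mathbf 1_A(x_i))\le\varepsilon\,\nu(A).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\nu\ge m\mu$. Both measures have mass $m$, so $\nu=m\mu$.

**Step 3: conclusion.** Apply Eq. 6 to $K$, for which $u=h$. Jensen's inequality gives $\mathbb P(T>m)\ge\exp\int\log h\,d\nu$. □

### 5.2 Minimax optimality

Without noise the exponent is infinite, and the finer rate depends on the boundary of the target set $A=\{g\le t\}$. For $0<s<1$ we use the fractional perimeter (see [6]),
$$\operatorname{Per}_s(A)=\int_A\int_{\mathcal X\setminus A}\frac{dy\,dx}{|x-y|^{d+s}} .$$
For $s=1$ and $d\ge2$, $\operatorname{Per}_1$ is the usual De Giorgi perimeter in the open cube [2]. Let $\mathcal C(s,p,L)$ be the class of Borel sets with $\mu(A)\ge p$ and $\operatorname{Per}_s(A)\le L$. Such sets may have empty interior.

**Theorem 5.2** (Minimax lunch). *Let $0<s\le1$ with $s<d$, and put $\kappa=s/(d-s)$. There is $L_0=L_0(d,s)$ such that, for all $0<p<1$ and $L\ge L_0$, the following holds for some $C=C(d,s,p,L)$ and all sufficiently large $m$.*

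*(a) On every noiseless problem with target set in $\mathcal C(s,p,L)$, the algorithm $a^*$ satisfies*
$$\mathbb P(T>m)\le\exp(-\kappa p\,m\log m+Cm).$$

*(b) There is a $\{0,1\}$-valued random fitness, with $\{f=0\}$ always in $\mathcal C(s,p,L)$, on which every algorithm satisfies, for the target 0,*
$$\mathbb P(T>m)\ge\exp(-\kappa p\,m\log m-Cm).$$

Thus $a^*$ attains the optimal leading constant without knowing $s$, $p$, $L$ or $m$. Put $\beta=1-s/d$, so that $\kappa=(1-\beta)/\beta$. The geometric facts we need are collected in Lemma 5.3 below. The lower bound uses the usual device of averaging over a prior [20].

*Proof.* **Step 1: one level.** Let $h=\mathbf 1_{\mathcal X\setminus A}$ and $n=2^\ell$. For $I\in\mathcal D_\ell$ put $e_I=\min(h_I,1-h_I)$. Lemma 5.3(i) gives $\sum_Ie_I^\beta\le Mn^\beta$, with $M=C_0L$.

Let $\mathcal G$ be the set of cells with $h_I\le1/2$. Since $e_I\le e_I^\beta$,
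$$pn\le\sum_I(1-h_I)\le|\mathcal G|+Mn^\beta .$$
So $\mathcal G$ contains at least $r=\lceil pn-Mn^\beta\rceil$ cells, and $pn/2\le r\le n$ for large $n$. Keep $r$ of these factors in $P_\ell$ and bound the others by 1. The arithmetic-geometric mean inequality, applied to the numbers $h_I^\beta=e_I^\beta$, gives
$$P_\ell\le\left(\frac{Mn^\beta}{r}\right)^{r/\beta}\le\left(\frac{2M}{p}\right)^{r/\beta}n^{-\kappa r}.$$
As $n^\beta\log n=O(n)$, we obtain
$$\log P_\ell\le-\kappa p\,n\log n+C_1n, \tag{7}$$
with $C_1=C_1(d,s,p,L)$. Since $P_\ell\le1$, enlarging $C_1$ makes this true for all $\ell$.

**Step 2: any budget.** Listing the powers of two up to $m$ in decreasing order gives
$$\sum_{\ell\in B(m)}2^\ell\log\frac m{2^\ell}\le m\sum_{j\ge0}2^{-j}(j+1)\log2=4m\log2 .$$
Lemma 4.4 and Eq. 7 therefore give $\log V_m\le-\kappa p\,m\log m+O(m)$. Part (a) follows from Eq. 4.

**Step 3: a hard prior.** Let $N$ be the smallest power of two with $N\ge(2m)^{1/\beta}$, and let $p'=p+2m/N$. Then $p'\le p+(2m)^{-\kappa}<1$ for large $m$.

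Let $S$ be the set of points whose first coordinate lies in $\theta+[0,p')$ modulo 1, with $\theta$ uniform. Independently, let $W$ be the union of $2m$ cells drawn uniformly without replacement from the level with $N$ cells. Put $A=S\setminus W$ and $f=1-\mathbf 1_A$.

Then $\mu(A)\ge p$. Since $S$ is a union of at most two boxes, Lemma 5.3 gives
$$\operatorname{Per}_s(A)\le2C_0+2mC_0N^{-\beta}\le3C_0=:L_0 .$$

**Step 4: no algorithm does better.** Fix the seed. Let $z_1,\dots,z_m$ be the points queried when every answer is 1. Then $T>m$ if and only if no $z_i$ lies in $A$.

Let $j$ be the number of $z_i$ in $S$, so that $\mathbb Ej=p'm$. Given $\theta$, these points occupy $j'\le j\le m$ cells. They all lie in $W$ with probability
$$\prod_{i=0}^{j'-1}\frac{2m-i}{N-i}\ge\left(\frac mN\right)^{j}. \tag{8}$$
Jensen's inequality, followed by averaging over the seed, gives $\mathbb P(T>m)\ge(m/N)^{p'm}$. Finally, $N/m\le4(2m)^\kappa$ and $(p'-p)\log m=O(1)$. This proves (b). □

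**Lemma 5.3.** *There is $C_0=C_0(d,s)$ such that:*

*(i) $\sum_{I\in\mathcal D_\ell}\min(\mu(A\cap I),\mu(I\setminus A))^\beta\le C_0\operatorname{Per}_s(A)$ for all $A$ and $\ell$;*

*(ii) $\operatorname{Per}_s(A\cup A')$ and $\operatorname{Per}_s(A\setminus A')$ are at most $\operatorname{Per}_s(A)+\operatorname{Per}_s(A')$;*

*(iii) $\operatorname{Per}_s(R)\le C_0$ for every box $R\subset\mathcal X$, and $\operatorname{Per}_s(I)\le C_0\mu(I)^\beta$ for every cell $I$.*

*Proof.* For $s=1$ these facts are classical [2, Chapter 3]. In particular, (i) is the relative isoperimetric inequality, summed over the disjoint open cells. Its constant is uniform because the cells have at most $d$ shapes up to scaling.

Let $s<1$. For (i) we adapt the argument of [7, Lemma 6.1]. Let $E$ be whichever of $A\cap I$ and $I\setminus A$ has smaller measure, and assume $\mu(E)>0$. For $x\in E$, choose $\rho\le\operatorname{diam}I$ such that the ball of center $x$ and radius $\rho$ meets $I$ in measure $2\mu(E)$. By convexity,
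$$2\mu(E)\ge(\rho/\operatorname{diam}I)^d\mu(I)\ge\big(\rho/(2\sqrt d)\big)^d.$$
This ball meets $I\setminus E$ in measure at least $\mu(E)$. Hence, for some $c_1(d,s)>0$,
$$\int_{I\setminus E}|x-y|^{-d-s}dy\ge\mu(E)\rho^{-d-s}\ge c_1\mu(E)^{-s/d}.$$
Integrating over $x\in E$ and summing over $I$ gives (i).

Statement (ii) follows from $\operatorname{Per}_s(A)=\frac12\iint|\mathbf 1_A(x)-\mathbf 1_A(y)|\,|x-y|^{-d-s}\,dx\,dy$. For (iii), integrate first in $y$ and then treat each face separately:
$$\operatorname{Per}_s(R)\le c_2\int_R\operatorname{dist}(x,\partial R)^{-s}dx\le c_3(\operatorname{diam}R)^{d-s}.$$
The bounds on the diameters of boxes and cells finish the proof. □

Without an assumption on the boundary, the superexponential decay in Theorem 4.1 cannot be replaced by any fixed rate, whatever the algorithm.

**Proposition 5.4.** *Let $0<p<1$, and let $r_m>0$ satisfy $r_m^{1/m}\to0$. There is a $\{0,1\}$-valued random fitness with $\mu(f=0)\ge p$ on which, for the target 0, every algorithm has $\mathbb P(T>m)\ge r_m$ for all large $m$.*

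*Proof.* Take negative powers of two $\varepsilon_j$ with $\sum_j2\varepsilon_j\le1-p$. Choose $m_1<m_2<\cdots$ with $r_m\le\varepsilon_j^m$ for $m\ge m_j$. For each $j$, choose a level with $N_j\ge m_{j+1}/\varepsilon_j$ cells, and let $W_j$ be the union of $2\varepsilon_jN_j$ of them, drawn uniformly without replacement. Let $f$ be the indicator of $\bigcup_jW_j$.

For $m_j\le m<m_{j+1}$, the computation of Eq. 8 shows that $z_1,\dots,z_m$ all lie in $W_j$ with probability at least $\varepsilon_j^m\ge r_m$. □

Similarly, the gain in Theorem 4.1(ii) must depend on $h$ and not only on $q$. If the target set is a uniformly random half of $N>2m$ cells, every algorithm misses it with probability at least $\prod_{i<m}\frac{N/2-i}{N-i}$, which tends to $2^{-m}$ as $N\to\infty$.

### 5.3 Applications

#### 5.3.1 Application to restarts

Consider any randomized optimizer whose seed is uniform in $[0,1)$. On a fixed problem, the best value of one finite run is a fitness, possibly noisy, defined on the seeds. Independent restarts are random search on this fitness.

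By Theorem 4.1, drawing the seeds with $a^*$ strictly increases the probability of reaching the target for any number $m\ge2$ of runs. The only exception is when the success probability of a run is the same for almost all seeds. Each run keeps its original distribution. Correlated seeds are used in practice, for instance in [12]; the theorem gives a choice with a guaranteed strict gain.

#### 5.3.2 Application to selection

Evolutionary algorithms often keep the $k$ best of $m$ initial points. The lunch extends to this criterion, by a convex-order argument in the spirit of [11, 9].

**Proposition 5.5.** *Let $g$ be bounded, measurable and not almost everywhere constant, and let $1\le k<m$. The expected sum of the $k$ smallest values among the first $m$ is strictly smaller for $a^*$ than for random search.*

*Proof.* We may assume $0\le g\le1$. Fix $t$, put $p=\mu(g\le t)$, and call a point a hit if its value is at most $t$. Let $N_t$ be the number of hits among the first $m$ iterates, and let $\psi(n)=(k-n)^+$. The sum in question equals $\int_0^1\psi(N_t)\,dt$.

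Recall that the convex order is preserved by mixtures and independent sums. Let $\eta=\delta_0-2\delta_1+\delta_2$. The sum of two independent Bernoulli variables with parameters $\bar p\pm u$ has law $\mathrm{Bin}(2,\bar p)-u^2\eta$. It is therefore below $\mathrm{Bin}(2,\bar p)$ in convex order.

It follows by induction on $n$ that the number of hits among the first $n$ points of $(Z_i)$ entering a cell $I$ is below $\mathrm{Bin}(n,1-h_I)$. This is clear for $n\le1$. For $n\ge2$, the decomposition behind Eq. 5 bounds this number by a sum of $\lfloor n/2\rfloor$ independent Bernoulli pairs as above, with $\bar p=1-h_I$. When $n$ is odd, there is one further independent Bernoulli variable of parameter $1-h_I$.

By Lemma 4.3, the number of hits of $(U,U')$ has law $\mathrm{Bin}(2,p)-\Delta(h)\eta$. Hence $N_t$ is below $\mathrm{Bin}(m,p)$ in convex order, given any value of $J$. Now $\psi(n)-2\psi(n+1)+\psi(n+2)=\mathbf 1_{n=k-1}$. Keeping the gain on the event $J=1$ gives
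$$\mathbb E\psi(N_t)\le\mathbb E\psi(\mathrm{Bin}(m,p))-\tfrac12\Delta(h)\,\mathbb P(\mathrm{Bin}(m-2,p)=k-1).$$
The subtracted term is positive for $t$ strictly between the essential infimum and supremum of $g$. Integrate over $t$. □

For $k=m$ the two algorithms tie, since all their iterates are uniform.

## 6 Conclusion

The theorems of [3] and [1] show that algorithms can be distinguished on a continuous domain. We have shown that random search is strictly dominated there, by one algorithm and on every non-trivial problem. For a regular performance measure, algorithms with a diffuse start can all tie only when the first evaluation already determines the outcome. Table 1 summarizes the size of the lunch.

| Problem | Random search | $a^*$ | Optimality |
|---|---|---|---|
| Non-trivial target, $m\ge2$ | $q^m$ | $\le q^m-\frac12\Delta(h)q^{m-2}$ | no gain uniform in $h$ is possible |
| Noisy, $\int\log h>-\infty$ | $\exp(m\log\int h)$ | $\exp(m\int\log h+o(m))$ | best among safe algorithms, on each problem |
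| Noiseless | $q^m$ | superexponentially small | no fixed superexponential rate is possible |
| Worst case over $\mathcal C(s,p,L)$ | $(1-p)^m$ | $\exp(-\frac{sp}{d-s}m\log m+O(m))$ | minimax among all algorithms |

*Table 1: Probability of missing the target after $m$ evaluations.*

The contrast with finite domains has a simple cause. On a finite domain, avoiding visited points removes all redundancy. On a continuum, a measurable function is nearly constant on most of a typical small cell. Random search never revisits a point, but it revisits cells at every scale, and this redundancy can be reduced without knowing the function.

The gain at a fixed budget can be small, and the constants of Theorem 5.2 depend on the dimension. Two questions remain open: the term of order $m$ in the minimax rate, and a characterization of NFL for irregular performance measures such as that of Example 1.
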